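# The Size of Decomposable Consequences on Tree Structures when Sharing is Limited

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much the linear-size consequences of tree-structured systems (Darwiche, 1998) owe to the sharing of subsentences. We consider systems with $n$ components, each having boundedly many inputs and assumables, and consequences in decomposable negation normal form (NNF). First, we show that for two-input components, the worst-case size of a consequence without sharing is $\Theta(n^{c})$, where $c=\log_3 10=2.0959\ldots$ The upper bound adapts a recursion of Pratt. The matching lower bound is unconditional and holds for circuits of xor-gates and buffers with one assumable per gate. Second, we show that with at most $s$ shared nodes, $1\le s\le n$, the worst-case size is $n^{c}/s^{c-1}$ up to a factor polylogarithmic in $2n/s$. Linear size therefore requires linearly many shared nodes. Finally, for components with $k\ge3$ inputs and up to $2^{k-1}$ assumables, we show that the optimal exponent lies within $2/\log_2k$ of $k/\log_2k$.

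## 1. Introduction

This paper proves lower bounds on the size of a *consequence*, the sentence over assumables whose models are the diagnoses of an observation. Darwiche (1998) showed that when the system structure is a tree with small families, a consequence of linear size can be computed in decomposable NNF. Minimal diagnoses can then be extracted from it efficiently.

The object of linear size is a graph. The algorithm stores intermediate consequences in hash tables and points to them repeatedly, so its output has up to linearly many shared nodes. One may hope to remove most of this sharing, since a tree falls apart once the value of a single wire is fixed. A consequence without sharing is an ordinary sentence, and its minimal cost can be evaluated without storing results for reuse.

Existing lower bounds do not settle the matter. Bounds exponential in treewidth (Amarilli, Capelli, Monet, & Senellart, 2020) say nothing about trees of two-input components. For such trees, the best bound we know of is quadratic and comes from the parity function (Khrapchenko, 1971). In the other direction, Pratt (1975) converted formulas with arbitrary two-input gates into NNF with exponent $\log_310$.

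We close this gap for decomposable consequences. Our results assume a bounded number of assumables per component and are as follows:

1. **The exact exponent without sharing:** For trees of two-input components, decomposable sentences of size $O(n^{\log_310})$ always exist. We construct circuits for which every decomposable sentence has size $\Omega(n^{\log_310})$, regardless of how it was computed.

2. **The tradeoff between size and sharing:** With $s$ shared nodes, size $O(s\,(n/s)^{\log_310})$ suffices. On the same circuits, this is optimal up to a factor polylogarithmic in $2n/s$. No algorithm can keep the linear size of Darwiche's decomposable consequences while reducing their sharing to $o(n)$.

3. **The effect of family size:** With sharing, $k$-input components affect only the constant in the linear bound. Without sharing, the worst-case exponent of $n$ becomes $(k+O(1))/\log_2k$. The lower bound here uses $2^{k-1}$ assumables per component.

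The rest of the paper is organized as follows. Section 2 reviews consequences, and Section 3 constructs them without sharing. Section 4 gives the lower bounds, and Section 5 extends both directions to limited sharing. Section 6 records what known methods give without decomposability. Section 7 discusses related work. All proofs are in Appendix A.

## 2. Representing Consequences

We recall the framework of Darwiche (1998). A *structured system description* has a directed acyclic graph, its *structure*, whose nodes are atoms that we call *wires*. Each wire $O$ is the output of a *component*, whose inputs are the parents of $O$. The inputs and the output are the component's *ports*.

Each component has a propositional description over its ports and its own *assumables*. Components have no assumables in common, and each description is consistent with every instantiation of its inputs and assumables. A *gate* computing a function $g$ has one assumable $ok$ and the description $ok\supset(O\equiv g(\text{inputs}))$.

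An *observation* $\phi$ instantiates some wires. For a set $\Delta$ of component descriptions, the *consequence* $Cons^\Delta(\phi)$ is a sentence over the assumables. Its models are the instantiations of assumables consistent with $\Delta\cup\{\phi\}$. A *component consequence* is the consequence of one component with all its ports instantiated. We use Theorems 4 and 5 of Darwiche (1998) in the following form:

- **Decomposition:** If $\phi$ instantiates all atoms common to $\Theta$ and $\Gamma$, then $Cons^{\Theta\cup\Gamma}(\phi)\equiv Cons^\Theta(\phi)\wedge Cons^\Gamma(\phi)$.
- **Case-Analysis:** If $\phi$ does not mention wire $W$, then $Cons^\Delta(\phi)\equiv Cons^\Delta(\phi\wedge W)\vee Cons^\Delta(\phi\wedge\neg W)$.

**Definition 1 (Tree System)** *A $(k,a)$-tree system is a structured system description whose structure is a tree when directions are ignored, and whose components have at most $k$ inputs and $a$ assumables each.*

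We write $n$ for the number of components. Constants in asymptotic notation may depend on $k$ and $a$. In particular, each component consequence has a disjunctive normal form of constant size. Logarithms are binary unless a base is shown.

**Definition 2 (Sharing)** *An NNF-graph is a rooted directed acyclic graph whose leaves are literals or constants and whose other nodes are and-nodes or or-nodes. Its size is its number of arcs. It is decomposable if no atom occurs below two children of the same and-node. A shared node is a non-leaf node with more than one incoming arc. A sentence in NNF is an NNF-graph without shared nodes.*

Replacing assumables by constants preserves decomposability and increases neither size nor sharing.

## 3. Computing Consequences without Sharing

A case analysis on one wire separates a tree into parts, but each part must then be written twice. If we detach the branches around a component one at a time, the first is written twice, the second four times, and so on. The following lemma says that there is always a good point at which to stop. Let
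$$c_2=\log_310,\qquad c_k=\frac{k+2}{\log k}\quad(k\ge3).$$

**Lemma 1** *Let $k\ge2$, $c=c_k$ and $2\le d\le k+1$. If $\frac12\ge p_1\ge\dots\ge p_d\ge0$ and $\sum_ip_i=1$, then for some $t$ with $1\le t<d$,*
$$\sum_{i=1}^{t}2^ip_i^{\,c}+2^t(p_{t+1}+\dots+p_d)^c\le1 .$$

For example, three equal branches are written $2+4+4=10$ times in total. This is the source of Pratt's exponent, and the case $k=2$ of the next theorem is his recursion adapted to wires with fan-out.

**Theorem 1** *For $k\ge2$, every consequence of a $(k,a)$-tree system is equivalent to a decomposable sentence of size $O(n^{c_k})$.*

## 4. Bounding Consequences from Below

One could try to beat Theorem 1 by choosing better wires for case analysis, or by using sentences that do not arise from case analysis at all. The second possibility is real: a tree of xor-gates computes a parity, whose inputs can be regrouped without regard to the tree. We first construct systems on which such regrouping does not help. We then choose a tree on which no choice of wires helps.

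### 4.1 Monitored Parity Systems

Let $T$ be an undirected tree with at least one inner vertex, where each inner vertex has degree at least three. We call its leaves *terminals* and identify each terminal with its incident edge. A *labeling* assigns bits to the edges of $T$ so that the bits around every inner vertex have even parity.

**Definition 3 (Parity Sentence)** *A set of sensors for $T$ consists of all edges and some inner vertices, including all vertices of degree more than three. Under labeling $x$, the reading $x_\sigma$ of an edge is its bit, and the reading of a vertex is the tuple of bits around it. With one atom $y_{\sigma,r}$ for each sensor $\sigma$ and reading $r$, define*
$$Par(T)=\bigvee_{\text{labelings }x}\ \bigwedge_{\text{sensors }\sigma}y_{\sigma,x_\sigma}.$$

Our results on $Par(T)$ hold for every such set of sensors.

To *monitor* a wire $e$, we feed it to two buffers and observe their outputs to be 1 and 0. If $e=0$, the first buffer must be faulty, and we write $y_{e,0}$ for its literal $\neg ok$. If $e=1$, the second must be faulty, and we write $y_{e,1}$ for its literal $\neg ok$. Each of the following systems has one monitored wire per edge of $T$.

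- **The parity circuit of $T$** is defined when all inner vertices have degree three. Direct the edges toward one terminal, and make each inner vertex an xor-gate. Drive every other terminal by a buffer from its own primary input, observed to be 0. Exactly the primary inputs and outputs are observed. The sensors are the edges.

- **The parity network of $T$** is defined for any $T$. Each edge is an unobserved primary input. Each inner vertex $v$ is a component whose inputs $\mathbf I$ are the incident edges and whose output $O_v$ is observed to be true. Its description contains $(\mathbf I=r)\supset\neg O_v$ for each odd tuple $r$, and $(\mathbf I=r)\wedge ok_{v,r}\supset\neg O_v$ for each even tuple $r$. All edges and inner vertices are sensors, with $y_{v,r}=\neg ok_{v,r}$.

Primary inputs have empty descriptions. Both systems have tree structures.

**Lemma 2** *The consequence of the parity network is $Par(T)$. The consequence of the parity circuit becomes $Par(T)$ when the xor-gates are set to healthy and the input buffers to faulty.*

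### 4.2 The Cost of Cutting a Tree

**Definition 4 (Cutting Cost)** *Let $L$ be a nonempty set of terminals. If $|L|=1$, then $\kappa(L)=1$. Otherwise,*
$$\kappa(L)=\min\ \bigl(2\kappa(L_1)+2\kappa(L_2)\bigr),$$
*where the minimum is over edges of $T$ whose removal splits $L$ into nonempty sets $L_1$ and $L_2$.*

Intuitively, $\kappa$ counts how often terminals are written by the best strategy of case analyses. No decomposable sentence does better:

**Theorem 2 (Cutting)** *For every nonempty set $L$ of terminals, a decomposable sentence equivalent to $Par(T)$ has at least $\kappa(L)$ occurrences of literals.*

Consider a star whose three edges are the only sensors. Its terminals have cutting cost 10, so the following sentence is optimal:
$$\bigl(y_{1,0}\wedge((y_{2,0}\wedge y_{3,0})\vee(y_{2,1}\wedge y_{3,1}))\bigr)\vee\bigl(y_{1,1}\wedge((y_{2,0}\wedge y_{3,1})\vee(y_{2,1}\wedge y_{3,0}))\bigr).$$

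### 4.3 Trees that are Expensive to Cut

Let $R_0$ be a single vertex. The root of $R_{h+1}$ has two children. One is the root of a copy of $R_h$. The other is a new vertex whose two children are roots of copies of $R_h$. Let $T_h$ be $R_h$ with an extra terminal attached to its root.

For $k\ge3$, let $T_{k,h}$ be the complete $(k-1)$-ary tree of height $h$, again with an extra terminal attached to its root. In both cases we take $h\ge1$. An *$i$-block* is the set of terminals of a copy of $R_i$ in $T_h$, or of a complete subtree of height $i$ in $T_{k,h}$.

**Lemma 3** *Every $i$-block of $T_h$ has cutting cost at least $10^i$. Every $i$-block of $T_{k,h}$ has cutting cost at least $2^{(k-2)i}$.*

The shape matters. Nine terminals attached along a path can be cut at cost 88, while the nine terminals of $R_2$ cost 100.

Let $c_2^-=\log_310$ and $c_k^-=(k-2)/\log(k-1)$ for $k\ge3$. The *hard systems* for $k=2$ are the parity circuits of the trees $T_h$. They are $(2,1)$-tree systems with $n=7\cdot3^h-3$. The hard systems for $k\ge3$ are the parity networks of the trees $T_{k,h}$. They are $(k,2^{k-1})$-tree systems with $n=\Theta((k-1)^h)$.

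**Theorem 3** *Every decomposable sentence for the consequence of a hard system has size $\Omega(n^{c_k^-})$. In particular, for each fixed $a\ge1$, the worst-case size of a smallest decomposable sentence for the consequence, over $(2,a)$-tree systems with at most $n$ components, is $\Theta(n^{\log_310})$.*

For $k\ge3$, both $c_k^-$ and $c_k$ lie within $2/\log k$ of $k/\log k$. The gap between the two exponents therefore tends to zero as $k$ grows.

## 5. Trading Size for Sharing

Suppose now that we may share $s$ nodes. We can divide the system into pieces of about $n/s$ components, apply Theorem 1 within each piece, and share results only between pieces.

**Theorem 4** *For $k\ge2$ and $1\le s\le n$, every consequence of a $(k,a)$-tree system has a decomposable NNF-graph with at most $s$ shared nodes and size $O(n^{c_k}/s^{c_k-1})$.*

An arbitrary NNF-graph need not divide the system this way. Its shared nodes may concern scattered components, and different diagnoses may use different divisions. For two-input components, this freedom saves at most a polylogarithmic factor:

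**Theorem 5 (Tradeoff)** *Let $c=c_k^-$ and $1\le s\le n$. Every decomposable NNF-graph with at most $s$ shared nodes that represents the consequence of a hard system has size*
$$\Omega\!\left(\frac{n^{c}}{\bigl(s\log(2n/s)\bigr)^{c-1}}\right).$$

For $k=2$, size $O(n)$ forces $(n/s)/\log(2n/s)$ to be bounded, which gives:

**Corollary 1** *Decomposable NNF-graphs of size $O(n)$ for the consequences of the parity circuits of $T_h$ have $\Omega(n)$ shared nodes.*

## 6. Dropping Decomposability

Our lower bounds depend on decomposability. For comparison, we record two bounds that do not. Both are applications of known results.

**Theorem 6**

1. *Every sentence in NNF for the consequence of the parity circuit of $T_h$ has size $\Omega(n^2)$.*
2. *There is an $\varepsilon>0$ such that, for infinitely many $k$, some family of $(k,1)$-tree systems and observations requires size $\Omega(n^{\varepsilon k/\log k})$ for every NNF sentence that represents the consequence using only literals of the form $\neg ok$.*

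## 7. Conclusion and Related Work

We have shown that the linear bound for decomposable consequences of tree structures requires linear sharing. For two-input components, we have also found the exact exponent that governs the loss when sharing is reduced. The results relate to earlier work as follows:

- **Changing the basis of a formula.** The exponent $\log_310$ and its recursion are due to Pratt (1975). Our contribution is the matching lower bound for decomposable consequences. For unrestricted NNF sentences, we only place the exponent between 2 and $\log_310$. We do not settle whether Pratt's own theorem is optimal.

- **Trading time for space.** Recursive conditioning (Darwiche, 2001) and the algorithms of Dechter and El Fattah (2001) limit the results that are stored, at a cost in time. Theorem 4 follows that idea. Theorem 5 applies to every decomposable output, whichever algorithm produced it.

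- **Lower bounds by exchanging subcircuits.** Exchanging parts of certificates is standard for monotone arithmetic circuits (Shamir & Snir, 1980; Jerrum & Snir, 1982) and decomposable NNF (Bova, Capelli, Mengel, & Slivovsky, 2016). Our weighting of nodes follows Jerrum and Snir. The closest analogue of Theorem 2 is due to Komarath, Pandey, and Rahul (2022), who characterize monotone formulas for homomorphism polynomials by treedepth. They fix the graph and let the domain grow. We fix Boolean wires and let the tree grow, so losing a constant factor at each level would change the exponent. Razgon (2016) proves $n^{\Omega(w)}$ bounds for nondeterministic read-once branching programs at treewidth $w$, without determining the exponent.

- **Searching in trees.** The ratio $k/\log k$ also governs search by edge queries in trees of degree $k$; see Emamjomeh-Zadeh, Kempe, and Singhal (2016) and the work cited there. The second part of Lemma 3 is the usual adversary argument for that problem.

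## Appendix A. Proofs

### Proof of Lemma 1

Suppose that $k=2$. If $p_1\ge0.38$, which includes the case $d=2$, take $t=1$. The function $2p^c+2(1-p)^c$ decreases on $[0,\frac12]$, and its value at $0.38$ is less than $0.998$.

Otherwise $d=3$, and we take $t=2$. The function $2p_1^c+4p_2^c+4p_3^c$ is convex. The point $(p_1,p_2,p_3)$ lies in the triangle with vertices
$$(\tfrac13,\tfrac13,\tfrac13),\qquad(0.38,0.38,0.24),\qquad(0.38,0.31,0.31).$$
The values at these vertices are exactly 1, less than $0.991$, and less than $0.951$, respectively.

Suppose that $k\ge3$. Then $c\ge3$, since $2^{k+2}\ge k^3$. Take $t=d-1$. As $2p_1^c\le p_1/2$, the expression to be bounded is at most
$$p_1/2+\sum_{i=2}^d2^ip_i^c.$$
This is convex on the simplex of all nonincreasing probability vectors. The vertices of that simplex are uniform on the first $j$ coordinates, $1\le j\le d$, and the value at such a vertex is
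$$\frac1{2j}+\frac{2^{j+1}-4}{j^c}.$$
This is at most $3/4$ for $j=1,2$. For $3\le j\le k+1$, it suffices to show that $2^{j+1}\le(j-1)j^{c-1}$. The inequality holds at $j=3$ since $16\le18$, and at $j=k+1$ since $2^{k+2}=k^c$. It holds in between because the logarithm of the right side is concave in $j$ and that of the left side is linear. $\square$

### Proof of Theorem 1

The *incidence tree* has a vertex for each component and each wire, and joins each component to its ports. It has $2n$ vertices. It is a tree because it arises from the structure by splitting each node into an edge. The theorem follows by applying the next lemma to the whole incidence tree.

**Lemma 4** *Let $U$ be a subtree of the incidence tree with $m$ edges, and let $\Delta_U$ contain the descriptions of its components. Let $\psi$ be an observation that instantiates every port of these components lying outside $U$. Then $Cons^{\Delta_U}(\psi)$ can be written as a decomposable sentence by combining at most $2\max(m,1)^{c_k}$ component consequences and constants with binary connectives.*

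### Proof of Lemma 4

Write $c=c_k$ and use induction on $m$. If $m\le1$, there is at most one component, with at most one uninstantiated port, and Case-Analysis suffices.

Let $m\ge2$. Choose a vertex $v$ whose removal leaves branches with $n_1\ge\dots\ge n_d$ vertices, where $n_1\le(m+1)/2$. Then $d\ge2$ and $\sum_in_i=m$. Branch $i$ has $n_i-1$ edges, and
$$\max(n_i-1,1)\le\min(n_i,m/2).$$
We omit the common factor 2 from all counts. Case analysis on an already instantiated wire is skipped.

- *Case I: $v$ is a wire.* Apply Case-Analysis to $v$ and Decomposition to the branches. Since $c\ge2$, the count is at most $2\sum_in_i(m/2)^{c-1}\le m^c$.

- *Case II: $v$ is a component.* Then $d\le k+1$. Apply Case-Analysis to the neighbor of $v$ in branch 1, and separate that branch by Decomposition. Repeat within the remainder until $t<d$ branches are separated. The remainder has $n_{t+1}+\dots+n_d\ge1$ edges, so the count is at most
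$$\sum_{i\le t}2^i\max(n_i-1,1)^c+2^t(n_{t+1}+\dots+n_d)^c.$$
If $n_1\le m/2$, Lemma 1 with $p_i=n_i/m$ gives a $t$ for which this is at most $m^c$. Otherwise $n_1=(m+1)/2$, and $t=1$ gives $4((m-1)/2)^c\le m^c$.

In both cases, every port that falls outside a new subtree has been instantiated, so the induction hypothesis applies. Conjuncts concern disjoint sets of components and hence have no assumables in common. $\square$

### Proof of Lemma 2

In both systems, under the stated settings, the bits on the edges must form a labeling. A labeling $x$ is consistent with the descriptions and the observation exactly when $y_{\sigma,x_\sigma}$ holds for every sensor $\sigma$. $\square$

### Certificates

The next two lemmas are used for Theorems 2 and 5. They concern any decomposable NNF-graph for $Par(T)$. We first remove constants by propagating them, and give each arc into a literal its own copy of that literal. This increases neither size nor sharing.

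A *certificate* is obtained by starting at the root and following one child of each or-node and all children of each and-node. By decomposability, a certificate is a tree in which no node or atom occurs twice. An instantiation satisfies the graph exactly when it satisfies all literals of some certificate.

Let $M$ be the number of sensors, and let $F(x)=\{y_{\sigma,x_\sigma}:\sigma\text{ a sensor}\}$. Let $Y(P)$ be the set of atoms that occur positively in certificate $P$. Making exactly these atoms true satisfies $Par(T)$. Hence:

$(*)$ We have $|Y(P)|\ge M$, and equality implies that $Y(P)=F(z)$ for some labeling $z$.

For each labeling $x$, fix a certificate $P_x$ that is satisfied when exactly the atoms of $F(x)$ are true. By $(*)$, $Y(P_x)=F(x)$. For a node $u$ that occurs in some $P_x$, define:

- $X_u$, the set of labelings $x$ for which $u$ occurs in $P_x$;
- $Z_u$, the set of edges on which all labelings in $X_u$ agree;
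- $w(u)=1/\Pr(X_u)$, where the probability is uniform over labelings.

For any set $S$ of such nodes,
$$\mathbb E_x\sum_{u\in S\cap P_x}w(u)=|S|.\tag{1}$$

Deleting a set $Z$ of edges from $T$ partitions the terminals according to their connected parts. We call the resulting sets the *$Z$-classes*.

**Lemma 5** *Let $u$ be a node with $X_u\ne\emptyset$.*

1. *The set $J(u)$ of sensors that have a positive literal at or below $u$ in $P_x$ is the same for all $x\in X_u$.*
2. *The terminals in $J(u)$ form a union of $Z_u$-classes.*
3. *If there are $q$ such classes in all of $T$, then $w(u)\ge2^{q-1}$.*

### Proof of Lemma 5

1. Let $x,x'\in X_u$, with corresponding sensor sets $J$ and $J'$. Replace the subtree at $u$ in $P_x$ by the subtree at $u$ in $P_{x'}$. The result is a certificate with $M-|J|+|J'|$ distinct positive atoms. By $(*)$, $|J'|\ge|J|$, and by symmetry the sizes are equal. The positive atoms therefore form some $F(z)$. Since $F(z)$ has one atom per sensor, $J=J'$. Moreover,
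$$z_\sigma=x'_\sigma\ \text{ for }\sigma\in J,\qquad z_\sigma=x_\sigma\ \text{ for }\sigma\notin J.\tag{2}$$

2. Consider the path from a terminal in $J=J(u)$ to a terminal outside $J$. It has consecutive edges $e\in J$ and $f\notin J$, which meet at an inner vertex $v$. Let $\sigma$ be $v$ if $v$ is a sensor, and the third edge at $v$ otherwise. In any labeling, the readings of $\sigma$ and $e$ determine that of $f$. Likewise, the readings of $\sigma$ and $f$ determine that of $e$.

   Take any $x,x'\in X_u$, and let $z$ satisfy (2). If $\sigma\in J$, then $z$ agrees with $x'$ on $\sigma$ and $e$, so $x'_f=z_f=x_f$. Hence $f\in Z_u$. If $\sigma\notin J$, then $z$ agrees with $x$ on $\sigma$ and $f$, so $x_e=z_e=x'_e$. Hence $e\in Z_u$. In either case the path contains an edge of $Z_u$.

3. Restricting a labeling to the terminals is a bijection onto the bit vectors of even parity. The bits on $Z_u$ determine the parity of each $Z_u$-class. This is immediate for a part of $T-Z_u$ that consists of one terminal. For other parts, it follows by summing the parity conditions at their inner vertices. Fixing the parities of $q$ classes imposes $q-1$ independent conditions on an even vector, so $\Pr(X_u)\le2^{1-q}$. $\square$

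Fix a labeling $x$. Deleting from $P_x$ the arcs that enter shared nodes divides it into *regions*. For a terminal $\ell$, let $u_\ell$ be the leaf of $P_x$ labeled $y_{\ell,x_\ell}$.

**Lemma 6** *If the nodes $u_\ell$, $\ell\in L$, lie in one region of $P_x$, then $\sum_{\ell\in L}w(u_\ell)\ge\kappa(L)$.*

### Proof of Lemma 6

Let $\Pi(Z)$ be the partition of $L$ induced by the $Z$-classes. If $Q$ is a union of members of $\Pi(Z)$, define
$$\Phi(Z,Q)=2^{|\Pi(Z)|-1}\sum_{B\in\Pi(Z),\ B\subseteq Q}\kappa(B).$$
Adding an edge to $Z$ cannot decrease $\Phi(Z,Q)$. Indeed, the edge either leaves $\Pi(Z)$ unchanged or splits one member $B$ into $B_1$ and $B_2$. In the second case the leading factor doubles, and $2\kappa(B_1)+2\kappa(B_2)\ge\kappa(B)$.

Write $Q_u=J(u)\cap L$. Let $u$ be a non-leaf node of the region with $Q_u\neq\emptyset$, and let $u'$ range over its children in $P_x$ with $Q_{u'}\ne\emptyset$. The sets $Q_{u'}$ partition $Q_u$. We need two facts.

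- *Each $Q_{u'}$ is a union of members of $\Pi(Z_u)$.* If $u$ is an or-node, then $Q_{u'}=Q_u$ and Lemma 5 applies to $u$. If $u$ is an and-node, then $X_u\subseteq X_{u'}$, so $Z_{u'}\subseteq Z_u$, and Lemma 5 applies to $u'$.
- *We have $Z_u\subseteq Z_{u'}$.* The node $u'$ lies on the path from $u$ to some $u_\ell$ with $\ell\in L$. It is therefore in the same region and is not shared. Its only parent is $u$, so $X_{u'}\subseteq X_u$.

It follows that
$$\Phi(Z_u,Q_u)=\sum_{u'}\Phi(Z_u,Q_{u'})\le\sum_{u'}\Phi(Z_{u'},Q_{u'}).$$
Apply this repeatedly, starting from the top node $\rho$ of the region, where $Q_\rho=L$. We obtain
$$\kappa(L)=\Phi(\emptyset,L)\le\Phi(Z_\rho,L)\le\sum_{\ell\in L}2^{|\Pi(Z_{u_\ell})|-1}\le\sum_{\ell\in L}w(u_\ell),$$
where the last step uses part 3 of Lemma 5. $\square$

### Proof of Theorem 2

In a sentence, each $P_x$ is a single region. By Lemma 6, its literal nodes have total weight at least $\kappa(L)$. Now apply (1) to the literal nodes that occur in some $P_x$. $\square$

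### Proof of Lemma 3

First, $\emptyset\ne L'\subseteq L$ implies $\kappa(L')\le\kappa(L)$. This follows by induction on $|L|$. An optimal edge for $L$ either splits $L'$, in which case we use it for $L'$, or leaves $L'$ inside one side.

**The tree $T_h$.** We show that any union of $j\le7$ distinct $i$-blocks has cutting cost at least $g_j10^i$, where

| $j$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $g_j$ | 1 | 4 | 10 | 16 | 28 | 40 | 52 |

The proof is by induction on $i$, and then on $j$. An edge that splits an $i$-block lies inside its copy of $R_i$. It therefore leaves all other $i$-blocks on the side containing the root.

- *Case I: $j\le3$ and $i=0$.* One, two and three terminals have costs 1, 4 and 10.

- *Case II: $j\le3$ and $i>0$.* Measure costs in units of $10^{i-1}$. One $i$-block consists of three $(i-1)$-blocks and costs at least $g_3=10$. Two $i$-blocks cost at least $g_6=40$.

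  For three $i$-blocks, consider the first cut. If it splits none of them, the cost is at least $2(10+40)=100$. Otherwise it lies inside a copy of $R_i$, and the terminals below it belong to at most two $(i-1)$-blocks. The other side then contains seven whole $(i-1)$-blocks, so the cost is at least $2g_7=104$.

- *Case III: $4\le j\le7$.* Measure costs in units of $10^i$. If the first cut leaves $j-1$ whole blocks on one side, the cost is at least $2g_{j-1}\ge g_j$. Otherwise it splits no block and leaves at least two on each side. The possible divisions are $2+2$, $2+3$, $2+4$, $3+3$, $2+5$ and $3+4$. Their costs are at least 16, 28, 40, 40, 64 and 52, respectively.

**The tree $T_{k,h}$.** Suppose that every $i$-block costs at least $K$. Any cut of a union of $j\ge2$ sibling $i$-blocks leaves $j-1$ of them whole on one side. By induction on $j$, the union costs at least $2^{j-1}K$. Taking $j=k-1$ shows that an $(i+1)$-block costs at least $2^{k-2}K$. $\square$

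### Proof of Theorem 3

Let $b=3$ if $k=2$, and $b=k-1$ otherwise. The $h$-block has $m=b^h=\Theta(n)$ terminals. By Lemma 3, its cutting cost is at least $m^{c_k^-}$. Lemma 2 and Theorem 2 give the lower bound. The last statement follows from Theorem 1, because the sizes of consecutive hard systems have bounded ratio. $\square$

### Proof of Theorem 4

Root the incidence tree at a component, and let $t=\lceil8(k+1)n/s\rceil$. Repeatedly mark a lowest vertex whose remaining subtree has more than $t$ vertices, and set that subtree aside. This marks at most $2n/t$ vertices. Also mark all lowest common ancestors of marked vertices, which at most doubles their number. Deleting the marked vertices leaves subtrees with at most $t$ vertices and at most two marked neighbors each.

Let $\mathbf W$ contain the marked wires and all ports of marked components. Then $2|\mathbf W|\le8(k+1)n/t\le s$. Deleting $\mathbf W$ from the incidence tree leaves *pieces*. Each piece is a single marked component or part of one of the subtrees above. It has at most $t$ vertices and at most $k+1$ neighbors in $\mathbf W$.

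For each $W\in\mathbf W$ and each value consistent with the observation, create one node for the consequence of the components below $W$, given that value. It is a conjunction over the pieces $U$ directly below $W$. The conjunct for $U$ is a disjunction over the values of the wires of $\mathbf W$ directly below $U$, again consistent with the observation. Each disjunct conjoins a fresh sentence for $U$ from Lemma 4 with the nodes already created for those wires and values. Treat the root piece in the same way.

Decomposition and Case-Analysis give correctness. The graph is decomposable because conjuncts concern disjoint sets of components. Only the at most $2|\mathbf W|$ designated nodes can be shared. The size is $O(\sum_U|U|^{c_k})=O(nt^{c_k-1})$, as required. $\square$

### Proof of Theorem 5

Let $b$ and $m=b^h=\Theta(n)$ be as in the proof of Theorem 3. By Lemma 2, it suffices to bound the number $N$ of nodes in a graph for $Par(T)$, prepared as above; its size is at least $N-1$. Each terminal needs a literal, so $N\ge m$. This settles the case $s>m$, and we assume $s\le m$.

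By (1), there is a labeling $x$ with $\sum_{u\in P_x}w(u)\le N$. Fix such an $x$.

For each shared node $u$ in $P_x$, choose a minimal subset $Z'_u\subseteq Z_u$ that has the same classes as $Z_u$. Every connected part of $T-Z'_u$ contains a terminal, since otherwise one of its boundary edges could be restored. Thus $|Z'_u|$ is one less than the number of classes, and Lemma 5 gives $2^{|Z'_u|}\le w(u)$.

Pad the list of numbers $|Z'_u|$ with zeros to length $s$. The corresponding powers of two sum to at most $N+s$. By concavity of the logarithm,
$$\sum_u|Z'_u|\le D,\qquad\text{where }D=s\log(1+N/s)\ge1.$$
We claim that
$$N\ge\frac{m^c}{2(2bD)^{c-1}}.\tag{3}$$

If $2D>m$, this follows from $N\ge m$ and $c\ge1$. Otherwise, choose $j\le h$ with $2D\le b^j<2bD$. The $b^j$ subtrees that define the $(h-j)$-blocks are disjoint, so at least half of them contain no edge of any $Z'_u$.

Let $L$ be the block of such a subtree. For each shared node $u$ in $P_x$, the block $L$ lies within one $Z_u$-class. By Lemma 5, $J(u)$ contains all of $L$ or none of it. The nodes $u_\ell$, $\ell\in L$, therefore have the same shared ancestors in $P_x$ and lie in one region. By Lemmas 6 and 3, their total weight is at least $(m/b^j)^c$. Summing over these blocks gives $N\ge\frac12b^j(m/b^j)^c$, which implies (3).

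If $N>s(m/s)^c$, the theorem already holds. Otherwise $D\le cs\log(2m/s)$, and the theorem follows from (3). $\square$

### Proof of Theorem 6

1. Apply Lemma 2. Set both atoms of every nonterminal edge to true, and substitute $\neg y_{\ell,1}$ for $y_{\ell,0}$ at each terminal. The result expresses even parity of $3^h+1$ atoms. Khrapchenko (1971) showed that an NNF sentence for the parity of $r$ atoms has at least $r^2$ occurrences of literals.

2. Let $g$ be a monotone function. Let $A$ be a nonzero real matrix with rows indexed by some inputs $\alpha\in g^{-1}(1)$ and columns by some inputs $\beta\in g^{-1}(0)$. Let $A_i$ be the submatrix on which $\alpha(i)=1$ and $\beta(i)=0$, and put
$$\mu(A)=\operatorname{rank}A\,/\max_i\operatorname{rank}A_i.$$
Every monotone formula for $g$ has at least $\mu(A)$ leaves (Razborov, 1990). For some $\varepsilon>0$ and infinitely many $k$, there are a $k$-input monotone $g$ and such a matrix with $\mu(A)\ge2^{\varepsilon k}$ (Pitassi & Robere, 2017).

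   Take a complete $k$-ary tree of $g$-gates of height $h$. Drive its inputs through buffers from primary inputs observed to be 0, and observe its output to be 1. With the $g$-gates set to healthy, the consequence is the $h$-fold composition of $g$ applied to the buffer faults.

   We use the product construction of Karchmer, Raz, and Wigderson (1995). Rows $\alpha_1,\dots,\alpha_h$ give an accepted input whose bit at position $(i_1,\dots,i_h)$ is $\bigwedge_l\alpha_l(i_l)$. Columns $\beta_1,\dots,\beta_h$ give a rejected input whose bit there is $\bigvee_l\beta_l(i_l)$. Index $A^{\otimes h}$ by these inputs. The submatrix for that position is $A_{i_1}\otimes\dots\otimes A_{i_h}$. Hence $\mu(A^{\otimes h})\ge2^{\varepsilon kh}$, while $n=\Theta(k^h)$. $\square$
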